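# A Successive Layer Correction Algorithm and Efficiency Bounds for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fast a sparse system of $n$ nonlinear equations can be solved from values of the whole function, when the sparsity pattern is known, the Jacobian is Lipschitz continuous and the root is regular. Let $E$ be the logarithm of the best local $r$-order per function value, in exact arithmetic. We attach to every pattern an integer $\kappa$, computable in polynomial time from disjoint paths in its graph, and prove
$$\frac{\ln(\kappa+1)}{2\kappa^2}\le E\le\frac{\ln(\kappa+2)}{\kappa+1}.$$
The lower estimate comes from a deterministic algorithm whose matrices need not approximate the Jacobian. The upper estimate holds even for randomized methods with unlimited memory. For structurally symmetric patterns, $E$ is determined within a factor $20\log_2(2n)$ by the $\infty$-admissibility of the graph. The integer $\kappa$ can stay bounded while the number of column groups and the length of the longest row both equal $n$.

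## 1. Introduction.

We wish to solve
$$F(x)=0,\tag{1.1}$$
where $F$ maps an open convex set $D\subset R^n$ into $R^n$ and can only be evaluated as a whole vector. The nonzero entries of $F'(x)$ lie in a known set $M$ of index pairs, called the pattern. After reordering the equations, we may assume that $M$ contains the diagonal. Let $Z$ be the space of matrices that vanish outside $M$, and let
$$S_i=\{j:(i,j)\in M\}.$$
We write $F\in\mathcal F(M)$ if $F'$ is Lipschitz continuous with values in $Z$, and $F$ has a root $x^*$ at which $F'(x^*)$ is nonsingular.

To compare algorithms we use Ostrowski's efficiency, as Brent [1] did.

*Definition 1.1.* A *method* evaluates $F$ at one point after another. Each point, and the estimate $x^k$ returned after $k$ evaluations, is a Borel function of the starting point $x^0$, the values already obtained and a random seed. The method has *order* $\tau>1$ if, for every $F\in\mathcal F(M)$, every $x^0$ near enough to $x^*$ and every $t\in(1,\tau)$, with probability one
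$$\|x^k-x^*\|\le \exp(-t^k)\quad\text{for all large }k .$$
The *optimal efficiency* $E(M)$ is the supremum of $\ln\tau$ over all methods.

Arithmetic is exact and is not counted. A method of order $\tau$ guarantees accuracy $\epsilon$ after about $\ln\ln(1/\epsilon)/\ln\tau$ function values.

Earlier algorithms use the pattern in three ways.

(1). Sparse secant updates. Schubert's update [18] needs one function value per step. Marwil [14] proved that it converges $q$-superlinearly, but this gives no order greater than one. Carlsson and Cary [3] fit each row to several past steps.

(2). Column groups. Curtis, Powell and Reid [8] and Coleman and Moré [6] divide the columns into $p$ groups, so that no two columns of a group share a row, and obtain the Jacobian from $p$ differences. Li [12] refreshes one group per iteration. His algorithms use two function values per iteration, and their $r$-order per iteration is at least the positive root of $t^{p+1}-t^p-1$. This guarantees an efficiency of order $(\ln p)/p$.

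(3). General directions. Newsam and Ramsdell [16] showed that $r=\max_i|S_i|\le p$ differences determine the Jacobian, and that fewer do not. If each matrix is used for several steps, as in Shamanskii's method [1], the efficiency is of order $(\ln r)/r$.

The last two guarantees rest on recovering the Jacobian. If one row is full, then $p=r=n$. The known remedies use adjoint products [7], or treat a few dense rows by block elimination [4]. Bounds on the order of arbitrary methods are known for a single equation [2], [5], but they say nothing about the role of the pattern.

Li [12] asks whether a better matrix can be had without more function values, and observes that efficiency depends on how the values are spent. Behind this is the question of which property of the pattern governs the cost of *solving* (1.1). We show that it is a connectivity property.

*Definition 1.2.* The graph of $M$ has an arc $i\to j$ for each $(i,j)\in M$ with $i\ne j$. Let $\nu(S,T)$ be the largest number of vertex-disjoint directed paths that start in $S$ and end in $T$, where a single vertex counts as a path. Put
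$$\nu_i(T)=\nu(S_i,T).$$

Informally, once the equations outside $T$ are satisfied, the variables in equation $i$ have only $\nu_i(T)$ degrees of freedom left.

*Definition 1.3.* Suppose $M$ is irreducible, that is, its graph is strongly connected. Put $T_0=\{1,\dots,n\}$ and
$$T_t=\{i\in T_{t-1}:\nu_i(T_{t-1})\ge t\},\qquad t=1,2,\dots.\tag{1.2}$$
The *peeling number* $\kappa(M)$ is the largest $t$ with $T_t\neq\emptyset$. If $M$ is reducible, $\kappa(M)$ is the largest peeling number of its irreducible diagonal blocks.

We have $1\le\kappa\le r$, and $\kappa$ is found by polynomially many maximum flow computations. For a full pattern $\kappa=n$. For the arrowhead pattern
$$\begin{bmatrix}\times&0&0&0&\times\\0&\times&0&0&\times\\0&0&\times&0&\times\\0&0&0&\times&\times\\ \times&\times&\times&\times&\times\end{bmatrix}\tag{1.3}$$
of any order $n\geq 3$, we have $p=r=n$ but $\kappa=3$. Let
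$$\varphi(t)=\frac{\ln(t+2)}{t+1},$$
which is decreasing for $t\ge1$. Our main results are the following.

**Theorem 1.1.** For every pattern $M$, with $\kappa=\kappa(M)$,
$$\frac{\ln(\kappa+1)}{2\kappa^2}\le E(M)\le\varphi(\kappa).$$
In particular, a family of patterns admits orders bounded away from one if and only if its peeling numbers are bounded.

**Theorem 1.2.** Let $M$ be symmetric, and let
$$\rho=\max_{T\ne\emptyset}\ \min_{i\in T}\nu_i(T).\tag{1.4}$$
Then
$$\frac{\varphi(\rho)}{20\log_2(2n)}\le E(M)\le\varphi(\rho).$$

Only the pattern is assumed symmetric in Theorem 1.2, and the Jacobian need not be. The number $\rho-1$ is known in graph theory as the $\infty$-admissibility [9], [19]. It is at most the treewidth, however large the degrees are.

Section 2 presents the algorithm, and Section 3 proves its local convergence. Section 4 gives the bound for all methods. Symmetric patterns are treated in Section 5, and examples in Section 6.

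We use $\|\cdot\|$ for the $l_2$ norm and its operator norm, $A_{S,T}$ for a submatrix, and $P_i$ for the orthogonal projection onto the coordinates in $S_i$.

## 2. The Successive Layer Correction Algorithm and its Properties.

The connection between paths and ranks is classical (Lindström [13], Ingleton and Piff [10]). We include the short proof.

**Lemma 2.1.** For every nonsingular $A\in Z$ and all sets $S,T$,
$$\operatorname{rank}\,(A^{-1})_{S,T}\le\nu(S,T).$$
There is a nonsingular $J\in Z$ for which equality holds for all $S$ and $T$.

*Proof.* If $|I|=|K|$, Jacobi's identity gives
$$\det (A^{-1})_{I,K}=\pm\det A_{K^c,I^c}/\det A .$$
The numerator is a nonzero polynomial on $Z$ exactly when there is a bijection $f:K^c\to I^c$ with $(v,f(v))\in M$ for all $v$.

Given such an $f$, start at each vertex of $I$ and apply $f$ until $K$ is reached. Since $f$ is injective and takes no value in $I$, this produces $|I|$ disjoint paths from $I$ to $K$. Conversely, such paths define a bijection $f$: send each nonfinal vertex of a path to its successor, and fix the vertices on no path.

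This proves the inequality. For equality, choose $J$ outside the zero sets of $\det A$ and of the finitely many nonzero polynomials above. ∎

We partition the rows instead of the columns.

*Definition 2.1.* A *consistent layering* is an ordered partition $R_1,\dots,R_L$ of the rows, together with positive integers $p_1,\dots,p_L$, such that
$$\nu_i(U_l)\le p_l\quad\text{for } i\in R_l,\qquad\text{where } U_l=R_l\cup\dots\cup R_L.\tag{2.1}$$
Its *depth* is $L$, and its *width* is $q=p_1+\dots+p_L$.

For (1.3) we can take $R_1=\{1,\dots,n-1\}$, $p_1=2$, and $R_2=\{n\}$, $p_2=1$. Two differences determine the first $n-1$ rows. Their null space is a line, and one more difference gives the last row along that line. It turns out that the rest of the last row is not needed.

The next lemma supplies directions that serve a whole layer at once. It is a uniform version of the general position argument of [16].

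**Lemma 2.2.** There is a constant $\gamma$, depending only on $n$, with the following property. Let $V\subset R^n$ be a subspace, and suppose $\dim P_iV\le p'$ for all $i$ in a set $R$ of rows. Then there are $d_1,\dots,d_{p'}\in V$ of norm at most one such that, for each $i\in R$ and $v\in V$,
$$P_iv=\sum_s\alpha_sP_id_s\quad\text{with}\quad\sum_s|\alpha_s|\le\gamma\|v\| .\tag{2.2}$$

*Proof.* If $u=\dim V\le p'$, take an orthonormal basis of $V$ and pad it with zeros.

Otherwise, let the columns of $Q$ be an orthonormal basis of $V$. For each $i\in R$ choose a $u\times p'$ matrix $W_i$ with orthonormal columns whose span contains the row space of $P_iQ$. Consider
$$\mu=\max_{\|Y\|_F\le1}\ \min_{i\in R}\sigma_{\min}(W_i^TY),$$
where $Y$ is $u\times p'$. Since $\prod_i\det(W_i^TY)$ is a nonzero polynomial in $Y$, we have $\mu>0$. By continuity and compactness, $\mu\ge\mu_0$ for some $\mu_0>0$ that depends only on $n$.

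A fixed finite $\mu_0/2$-net of the unit ball therefore contains a $Y$ with $\sigma_{\min}(W_i^TY)\ge\mu_0/2$ for all $i$. Let $d_s$ be the columns of $QY$. Because $P_iQ=P_iQW_iW_i^T$, the vector $\alpha=(W_i^TY)^{-1}W_i^TQ^Tv$ satisfies (2.2). ∎

One cycle of the algorithm builds a matrix $B\in Z$, with rows $b_i^T$, and then uses it for $mL$ steps.

*Algorithm 2.1.* Given a consistent layering, an integer $m\ge1$, a point $x$ and a scalar $h>0$, evaluate $F(x)$. For $l=1,\dots,L$:

(1). Set $V_l=\{v: b_i^Tv=0\text{ for all } i\notin U_l\}$.

(2). Choose $d_1,\dots,d_{p_l}\in V_l$ by Lemma 2.2, with $R=R_l$.

(3). Set $y_s=(F(x+hd_s)-F(x))/h$ for $s=1,\dots,p_l$.

(4). For each $i\in R_l$, let $b_i$ minimize
$$\sum_s(b^Td_s-e_i^Ty_s)^2+h^2\|b\|^2\tag{2.3}$$
over the vectors $b$ supported in $S_i$.

When all layers are done:

(5). Set $z^0=x$ and $z^{t+1}=z^t-B^{-1}F(z^t)$ for $t=0,\dots,mL-1$.

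(6). Return $\bar x=z^{mL}$.

A cycle uses $q+mL$ function values and needs no initial matrix. In general $B$ stays far from the Jacobian. It works because the iteration matrix is nearly nilpotent, as happens with block triangular preconditioners built on exact Schur complements [11], [15].

For use with reducible patterns, we allow errors in the function values. In Theorems 2.3 and 3.1, the constants in $O(\cdot)$ and the smallness of $h$ depend only on $F$, the layering, $m$ and $K$.

**Theorem 2.3.** Let $F\in\mathcal F(M)$, $J_*=F'(x^*)$ and $K>0$. Suppose that $\|x-x^*\|\le Kh$ and that each function value has an error of at most $Kh^{m+1}$. If $h$ is small enough, then steps (1)–(4) are well defined, $B$ and $B^{-1}$ are $O(1)$, and
$$I-J_*B^{-1}=N+O(h),\qquad N=O(1),\qquad N^L=0.\tag{2.4}$$

*Proof.* Let $A_l\in Z$ have the rows of $B$ outside $U_l$ and the rows of $J_*$ in $U_l$. Thus $A_1=J_*$ and $A_{L+1}=B$. We show by induction that $A_l$ and $A_l^{-1}$ are $O(1)$.

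Assume this for $l$. The space $V_l$ is spanned by the vectors $A_l^{-1}e_j$, $j\in U_l$. By Lemma 2.1 and (2.1), $\dim P_iV_l\le p_l$ for $i\in R_l$, so step (2) can be carried out.

Since $F'$ is Lipschitz continuous and $m\geq1$, we have $y_s=J_*d_s+O(h)$. Hence (2.3) is $O(h^2)$ when $b^T=e_i^TJ_*$. It follows that $b_i=O(1)$ and $(b_i^T-e_i^TJ_*)d_s=O(h)$. Both rows are supported in $S_i$, so (2.2) gives
$$(b_i^T-e_i^TJ_*)v=O(h)\|v\|,\qquad i\in R_l,\ v\in V_l.\tag{2.5}$$

The matrix $(A_{l+1}-A_l)A_l^{-1}$ is $O(1)$, and its nonzero rows lie in $R_l$. By (2.5), its columns indexed by $U_l$ are $O(h)$. It therefore equals $X+O(h)$, where $X$ has its nonzero rows in $R_l$ and its nonzero columns outside $U_l$. Then $X^2=0$ and $(I+X)^{-1}=I-X=O(1)$. Thus
$$A_{l+1}=(I+X+O(h))A_l$$
has a bounded inverse for small $h$. This completes the induction.

Finally, $I-J_*B^{-1}=(B-J_*)B^{-1}$. If $j\in U_l$, then $B^{-1}e_j\in V_l$. By (2.5), the entries in positions $(i,j)$ with $i\in R_l$ and $j\in U_l$ are $O(h)$. The remaining entries form a matrix $N$ that is strictly block lower triangular with respect to the $L$ layers. ∎

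## 3. Local Convergence Properties.

**Theorem 3.1.** Under the hypotheses of Theorem 2.3, and for small $h$, every point used in the cycle is within $O(h)$ of $x^*$, and
$$\|\bar x-x^*\|=O(h^{m+1}).\tag{3.1}$$

*Proof.* The points in step (3) are within $(K+1)h$ of $x^*$. Put $u^t=B(z^t-x^*)$. By Taylor's formula,
$$u^{t+1}=(I-J_*B^{-1})u^t+O(\|u^t\|^2)+O(h^{m+1}).$$
The number of steps is fixed, so induction gives $u^t=O(h)$ throughout. By (2.4), we can then write
$$u^{t+1}=(N+\Delta_t)u^t+O(h^{m+1}),\qquad\Delta_t=O(h).$$
A product of $L$ factors $N+\Delta_t$ equals $N^L+O(h)=O(h)$. Hence $u^{t+L}=O(h)\|u^t\|+O(h^{m+1})$. Applying this $m$ times gives (3.1). ∎

**Corollary 3.2.** Let $F\in\mathcal F(M)$. Repeat Algorithm 2.1 with exact function values and $h=\|F(x)\|$, stopping if $h=0$. From every starting point near enough to $x^*$, the results of the cycles converge to $x^*$ with $q$-order at least $m+1$. Consequently,
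$$E(M)\ge\frac{\ln(m+1)}{q+mL}.\tag{3.2}$$

*Proof.* Near $x^*$, the quantities $\|F(x)\|$ and $\|x-x^*\|$ are within constant factors of each other. Apply (3.1). ∎

For a reducible pattern, only the diagonal blocks matter.

**Theorem 3.3.** If every irreducible diagonal block of $M$ has a consistent layering of depth at most $L$ and width at most $q$, then (3.2) holds for every $m\ge1$.

*Proof.* Number the blocks so that the equations of block $b$ involve only the variables of blocks $1,\dots,b$. Fix $\omega\in(1,m+1)$ and an integer $g$ with $\omega^g\ge m+1$. Put
$$h_0=\|F(x^0)\|^{1/2},\qquad h_k=h_0^{\omega^k}.$$
For $x^0$ near $x^*$, we have $\|x^0-x^*\|\le h_0$.

Divide the evaluations into rounds of length $q+mL$. Block $b$ performs its cycle number $k=0,1,\dots$ in round $k+g(b-1)$, with $h=h_k$. Each evaluation point is the concatenation of the points requested by the blocks. A block that is waiting, or has finished its cycle early, requests its current estimate.

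We claim that, for small $h_0$, block $b$ enters cycle $k$ with error at most $h_k$, and stays within $O(h_k)$ of its part of $x^*$ during that round. We use induction on $b$, and for each $b$ induction on $k$.

During this round the earlier blocks are in cycles numbered at least $k+g$. They are therefore within $O(h_{k+g})=O(h_k^{m+1})$ of their solutions. So block $b$ receives, with error $O(h_k^{m+1})$, the values of the system obtained by fixing the earlier variables at $x^*$. The Jacobian of that system at its root is a diagonal block of $F'(x^*)$, and is nonsingular. Theorem 3.1 applies with constants independent of $k$. It gives a new error $O(h_k^{m+1})$, which is at most $h_{k+1}$ if $h_0$ is small. This proves the claim.

The method thus has order $\omega^{1/(q+mL)}$. Let $\omega$ tend to $m+1$. ∎

*Proof of the lower estimate in Theorem 1.1.* For an irreducible block, $T_1=T_0$. The nonempty sets among $T_t\setminus T_{t+1}$, $1\le t\le\kappa$, form a consistent layering, because a row in $T_t\setminus T_{t+1}$ has $\nu_i(T_t)\le t$. Thus we can take $L=\kappa$ and $q=\kappa(\kappa+1)/2\le\kappa^2$. Use Theorem 3.3 with $m=\kappa$. ∎

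## 4. A Bound for All Methods.

Like Brent, Winograd and Wolfe [2], we build a hard function from perturbations on shrinking scales. Here the perturbations are random, independent of the method, and confined to the pattern. The analysis uses Gaussian conditioning, a standard tool of average-case complexity [17]. We first study a single scale.

Let $M$ be irreducible, and take $J$ from Lemma 2.1. Then no entry of $J^{-1}$ is zero. Choose $\beta>0$ such that every nonzero singular value of every submatrix of $J^{-1}$ is at least $2\beta$. Choose $c_0>0$ such that every $A\in Z$ with $\|A-J\|\le2c_0$ is nonsingular and satisfies
$$\|A^{-1}-J^{-1}\|\le\beta,\qquad c_0\|A^{-1}\|\le\tfrac14.\tag{4.1}$$
In particular, all entries of such an $A^{-1}$ have modulus at least $\beta$.

For $w\in R^n$, let $a_i(w)\in R^{1+|S_i|}$ consist of a $1$ followed by the coordinates of $w$ in $S_i$. Let $\xi=(\xi_1,\dots,\xi_n)$ be a standard normal vector with $\xi_i\in R^{1+|S_i|}$. Define a random affine map $g$ by
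$$g_i(w)=\xi_i^Ta_i(w).$$

**Lemma 4.1.** Let $A_0\in Z$ satisfy $\|A_0-J\|\le c_0$. Let $\eta,\Lambda,\theta>0$ satisfy $\eta\Lambda\le c_0$ and $\theta\eta\le1/3$. On the event $\Omega=\{\|\xi\|\le\Lambda\}$, the map $A_0w+\eta g(w)$ has a unique zero $w^*$, and $\|w^*\|\le1/4$.

Let $w_1,\dots,w_{\kappa+1}$ be points such that $w_t$ is a Borel function of $g(w_1),\dots,g(w_{t-1})$. Then
$$\Pr\big(\Omega,\text{ and }|e_l^T(w_t-w^*)|\le(\theta\eta)^{\kappa+1}\text{ for some }t,l\big)\le C\theta,$$
where $C$ depends only on $n$ and $\beta$.

*Proof.* On $\Omega$, the matrix $A=A_0+\eta g'$ satisfies (4.1), and $w^*=-\eta A^{-1}g(0)$. This gives the first assertion. Put
$$u_t=(\theta\eta)^t,\qquad H_{i,t}=\operatorname{span}\{a_i(w_1),\dots,a_i(w_t)\},\qquad\delta_{i,t}=\operatorname{dist}(a_i(w^*),H_{i,t}).$$
Call $g(w_1),\dots,g(w_t)$ the history at time $t$. Given this history, the projection of $\xi_i$ onto $H_{i,t}$ is known, and the projections onto the spaces $H_{i,t}^\perp$ are independent standard normal vectors. This follows by induction on $t$, since each new observation reveals at most one more orthonormal coordinate of each $\xi_i$.

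*Step 1.* Fix $t\geq1$ and a row $j$. Let $\ell(w)=\lambda_0+\lambda^Tw$ be determined by the history at time $t-1$. We claim that
$$\Pr\Big(\Omega,\ \ \delta_{j,t-1}\ge u_{t-1},\ \ |\lambda^TA^{-1}e_j|\ge\frac{\beta}{\sqrt n},\ \ |\ell(w^*)|\le3u_t\Big)\le\frac{6(n+1)^2\theta}{\beta}.\tag{4.2}$$

Condition on that history, and fix an orthonormal basis of $H_{j,t-1}^\perp$. It has at most $n+1$ elements. If $\delta_{j,t-1}\ge u_{t-1}$, then some basis vector $\zeta$ satisfies
$$|\zeta^Ta_j(w^*)|\ge u_{t-1}/\sqrt{n+1}.\tag{4.3}$$
Fix $\zeta$, and condition on all of $\xi$ except the standard normal coordinate $\varsigma=\zeta^T\xi_j$. The event $\Omega$ restricts $\varsigma$ to an interval, on which $\det A\ne0$.

The variable $\varsigma$ enters only equation $j$, and does so affinely. By Cramer's rule, $\ell(w^*)$ is a quotient of two affine functions of $\varsigma$. It is therefore monotone on the interval. Differentiating $A_0w^*+\eta g(w^*)=0$ gives
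$$\frac{d}{d\varsigma}\ell(w^*)=-\eta\,\big(\zeta^Ta_j(w^*)\big)\,\lambda^TA^{-1}e_j .$$
Where (4.3) and the conditions in (4.2) hold, this derivative has modulus at least $\eta\beta u_{t-1}/(n+1)$, while $\ell(w^*)$ lies in an interval of length $6u_t$. By monotonicity, these values of $\varsigma$ form a set of measure at most $6(n+1)\theta/\beta$. The normal density is less than one, so summing over $\zeta$ proves (4.2).

*Step 2.* Let $G_t$ be the event that $\Omega$ occurs and $\delta_{i,t}\ge u_t$ for all $i\in T_t$. Since $\delta_{i,0}\ge1$, we have $G_0=\Omega$. We show that $\Pr(G_{t-1}\setminus G_t)=O(\theta)$ for $1\le t\le\kappa$.

Let $i\in T_t$. By (1.2) and the choice of $J$, the matrix $(J^{-1})_{S_i,T_{t-1}}$ has rank at least $t$. Regard its column space as a subspace of $R^n$ supported in $S_i$. It contains a unit vector $\lambda$ orthogonal to the $t-1$ vectors $w_2-w_1,\dots,w_t-w_1$. Put
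$$\ell(w)=\lambda^T(w-w_1).$$
This function is determined by the history at time $t-1$, and it vanishes at $w_1,\dots,w_t$.

The entries of $\lambda^TJ^{-1}$ indexed by $T_{t-1}$ form a vector of norm at least $2\beta$. By (4.1), on $\Omega$ there is a $j\in T_{t-1}$ with $|\lambda^TA^{-1}e_j|\ge\beta/\sqrt n$.

The coefficient vector of $\ell$ is orthogonal to $H_{i,t}$. Therefore
$$\delta_{i,t}\ge\frac{|\ell(w^*)|}{\sqrt{1+\lambda_0^2}}\ge\frac13\min\{1,|\ell(w^*)|\}.$$
The second inequality is clear if $|\lambda_0|\le2$. Otherwise it follows from $|\ell(w^*)|\ge|\lambda_0|-1$.

Since $u_t\le1/3$, the inequality $\delta_{i,t}<u_t$ forces $|\ell(w^*)|<3u_t$. On $G_{t-1}$, the event in (4.2) then occurs for some $j\in T_{t-1}$. Summing over $i$ and $j$ proves the assertion. Hence $\Pr(\Omega\setminus G_t)=O(\theta)$ for all $t\le\kappa$.

*Step 3.* Fix $t\le\kappa+1$ and a coordinate $l$. The set $T_{t-1}$ is nonempty, so choose $j$ in it. Apply (4.2) to $\ell(w)=e_l^T(w-w_t)$. Since $|e_l^TA^{-1}e_j|\ge\beta$ on $\Omega$, we obtain
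$$\Pr\big(G_{t-1},\ |e_l^T(w_t-w^*)|\le u_t\big)=O(\theta).$$
Now use $u_t\ge u_{\kappa+1}$ and Step 2, and sum over $t$ and $l$. ∎

The next theorem also shows that any fixed amount of extra smoothness leaves the bound at $(1+o(1))(\ln\kappa)/\kappa$ for large $\kappa$.

**Theorem 4.2.** Let $M$ be any pattern, let $s\ge2$ be an integer, and let
$$\tau>\big(1+(s-1)(\kappa+1)\big)^{1/(\kappa+1)}.$$
For every method there is an $F\in\mathcal F(M)$, of class $C^s$ on $R^n$, such that for almost every $x^0$, with probability one,
$$\|x^k-x^*\|>\exp(-\tau^k)\quad\text{for all large }k.\tag{4.4}$$

*Proof.* We construct a random $F$ such that (4.4) holds almost surely for each fixed $x^0$. Fubini's theorem then gives the result. We may assume that $M$ is irreducible. Otherwise, we place the construction in a diagonal block of largest peeling number and take $F_i(x)=x_i$ in the other rows.

*Construction.* Choose $\sigma>0$ so that
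$$\omega=1+(s-1+3\sigma)(\kappa+1)$$
satisfies $\omega^{1/(\kappa+1)}<\tau$. For a small $\epsilon_1>0$, put
$$\epsilon_{j+1}=\epsilon_j^\omega,\qquad\eta_j=\epsilon_j^{s-1+2\sigma},\qquad\theta_j=\epsilon_j^\sigma,\qquad\Lambda_j=\epsilon_j^{-\sigma}.$$
Then $\epsilon_{j+1}/\epsilon_j=(\theta_j\eta_j)^{\kappa+1}$. Take $\epsilon_1$ so small that $\sum_j\eta_j\Lambda_j\le c_0$ and, for all $j$,
$$\theta_j\eta_j\le\tfrac13,\qquad\epsilon_{j+1}\le\tfrac14\epsilon_j,\qquad\Pr(\|\xi\|\le\Lambda_j)\ge\tfrac12 .$$
Let $g^1,g^2,\dots$ be independent copies of $g$, with $g^j$ conditioned on $\|\xi\|\le\Lambda_j$.

Let $\chi$ be a smooth function on $R$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Start with $F^0(x)=Jx$, $A^0=J$ and $z_0=0$. Define
$$F^j_i(x)=F_i^{j-1}(x)+\epsilon_j\eta_j\,g_i^j(w)\prod_{l\in S_i}\chi(e_l^Tw),\qquad w=\frac{x-z_{j-1}}{\epsilon_j}.\tag{4.5}$$

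Suppose that $F^{j-1}(x)=A^{j-1}(x-z_{j-1})$ for $\|x-z_{j-1}\|_\infty\le\epsilon_j$. Then for $\|w\|_\infty\le1/2$,
$$F^j(x)=\epsilon_j\big(A^{j-1}w+\eta_jg^j(w)\big).$$
Let $A^j$ be the Jacobian of this affine function of $x$, and let $z_j=z_{j-1}+\epsilon_jw^*$ be its zero. We have $\|A^j-J\|\le c_0$ and $\|w^*\|\le1/4$. Since $\epsilon_{j+1}\le\epsilon_j/4$, the supposition holds again at the next level.

The added term in (4.5) depends only on the variables in $S_i$. Its derivatives of order at most $s$ are
$$O(\epsilon_j^{1-s}\eta_j\Lambda_j)=O(\epsilon_j^\sigma).$$
Hence $F^j$ converges in $C^s$ to a function $F$ whose Jacobian is Lipschitz continuous with values in $Z$. The point $x^*=\lim z_j$ is a root, and $F'(x^*)=\lim A^j$ is nonsingular. Thus $F\in\mathcal F(M)$. Also
$$\|x^*-z_{j-1}\|_\infty\le\epsilon_j/3 .\tag{4.6}$$

*The cost of one scale.* Let
$$X_j=\{x:|e_l^T(x-z_{j-1})|<\epsilon_j\text{ for some }l\}.$$
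These sets decrease with $j$, and $F=F^{j-1}$ outside $X_j$. Let $N_j$ be the index of the first evaluation point in $X_j$, with $N_j=\infty$ if there is none. We claim that
$$\Pr(N_j<\infty,\ N_{j+1}\le N_j+\kappa)\le2C\theta_j.\tag{4.7}$$

Condition on the seed and on $g^1,\dots,g^{j-1}$. These determine $N_j$ and the evaluation points up to that index. Suppose $N_j<\infty$. Run the method on $F^j$ in place of $F$, and let $w_1,\dots,w_{\kappa+1}$ be its points with indices $N_j,\dots,N_j+\kappa$, written in the coordinates $w$ of (4.5). Each $w_t$ is a function of the values of $g^j$ at $w_1,\dots,w_{t-1}$.

This run agrees with the run on $F$ up to and including the first point in $X_{j+1}$. So the event in (4.7) implies
$$|e_l^T(w_t-w^*)|<\epsilon_{j+1}/\epsilon_j=(\theta_j\eta_j)^{\kappa+1}$$
for some $t$ and $l$. Lemma 4.1 bounds the probability of this by $C\theta_j$ for the unconditioned normal law, and conditioning on $\|\xi\|\le\Lambda_j$ at most doubles it. This proves (4.7).

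*Conclusion.* Fix $k$, and put
$$j_0=\lceil\sqrt k\,\rceil,\qquad j=j_0+\lceil(k+1)/(\kappa+1)\rceil .$$
Apply (4.7) at the levels $j_0,\dots,j-1$ to the method that follows the given one for $k$ evaluations and evaluates at $x^k$ thereafter. Outside an event of probability $O(\theta_{j_0})$,
$$N_j\ge1+(j-j_0)(\kappa+1)>k+1 .$$
Then $x^k\notin X_j$, and (4.6) gives $\|x^k-x^*\|\ge2\epsilon_j/3$.

The series $\sum_k\theta_{\lceil\sqrt k\rceil}$ converges. By the Borel–Cantelli lemma, this error bound holds almost surely for all large $k$. Finally,
$$\ln(1/\epsilon_j)=\omega^{j-1}\ln(1/\epsilon_1),\qquad j/k\to1/(\kappa+1).$$
Since $\omega^{1/(\kappa+1)}<\tau$, (4.4) follows. ∎

Every neighborhood of $x^*$ contains starting points for which (4.4) holds. Taking $s=2$ gives $E(M)\le\varphi(\kappa)$ and completes the proof of Theorem 1.1.

An initial matrix $B_0\in Z$ can be treated as part of the starting data. The same proof then gives (4.4) for almost every pair $(x^0,B_0)$.

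## 5. Structurally Symmetric Patterns.

Let $M$ be symmetric, so that its graph $G$ may be regarded as undirected. For $i\in T$, an $i$–$T$ *fan* is a set of paths from $i$ to $T\setminus\{i\}$ that are disjoint except at $i$. Let $f_i(T)$ be the largest size of such a fan.

Since $S_i$ consists of $i$ and its neighbors, and at most one of a family of disjoint paths contains $i$,
$$\nu_i(T)=f_i(T)+1 .$$
Put $\alpha=\rho-1$. By (1.4), every nonempty set $T$ contains a vertex $i$ with $f_i(T)\le\alpha$. To obtain a layering of small depth, we need many such vertices, up to a constant factor in $\alpha$. The next lemma provides them. It is in the spirit of the decomposition theorems of [9] and [19], but does not use them.

**Lemma 5.1.** For all sets $H\subset T$,
$$\sum_{j\in H}f_j(T)\le3\alpha|H|+2(\alpha+1)|T|.\tag{5.1}$$

*Proof.* We use induction on $|H|$, for all $T$ at once. The case $H=\emptyset$ is trivial.

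Choose $i\in H$ with $f_i(H)\le\alpha$. By Menger's theorem, there is a set $Y$ of at most $\alpha$ vertices, not containing $i$, that meets every path from $i$ to $H\setminus\{i\}$. Let $X$ be the component of $G-Y$ containing $i$, and let $u=|X\cap T|$. Then $X\cap H=\{i\}$. Each path of an $i$–$T$ fan either ends in $X$ or meets $Y$. Hence
$$f_i(T)\le u+\alpha .$$

If $u\le2\alpha$, then $f_i(T)\le3\alpha$, and (5.1) follows from the induction hypothesis for $H\setminus\{i\}$ and $T$.

If $u>2\alpha$, put $T'=(T\setminus X)\cup Y$. Then $H\setminus\{i\}\subset T'$ and $|T'|\le|T|-u/2$. Take a largest $j$–$T$ fan, where $j\in H\setminus\{i\}$. There are two cases.

- If $j\notin Y$, every path of the fan that ends in $X$ passes through $Y$, and we can stop it there. Thus $f_j(T)\le f_j(T')$.
- If $j\in Y$, we discard the at most $u$ paths that end in $X$. Thus $f_j(T)\le f_j(T')+u$.

The second case occurs for at most $\alpha$ vertices. By the induction hypothesis for $H\setminus\{i\}$ and $T'$,
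$$\sum_{j\in H}f_j(T)\le(u+\alpha)+\alpha u+3\alpha(|H|-1)+2(\alpha+1)\Big(|T|-\frac u2\Big).$$
This implies (5.1). ∎

*Proof of Theorem 1.2.* Taking $H=T$ in (5.1) gives
$$\sum_{i\in T}\nu_i(T)\le(5\alpha+3)|T|\le5\rho|T| .$$
So at most half of the vertices of $T$ have $\nu_i(T)>10\rho$. Put $U_1=\{1,\dots,n\}$ and
$$U_{l+1}=\{i\in U_l:\nu_i(U_l)>10\rho\}.$$
The nonempty sets $R_l=U_l\setminus U_{l+1}$ form a consistent layering with $p_l=10\rho$ and $L\le\log_2(2n)$. With $m=10\rho$, (3.2) gives
$$E(M)\ge\frac{\ln(10\rho+1)}{20\rho L}\ge\frac{\varphi(\rho)}{20\log_2(2n)}.$$

For the upper estimate, let $T$ attain the maximum in (1.4). Paths stay within components of $G$, so we may take $T$ inside one component. Since $\nu_i$ is monotone in its argument, induction shows that $T\subset T_t$ for $t\le\rho$. Hence $\kappa\ge\rho$, and Theorem 1.1 gives $E(M)\le\varphi(\rho)$. ∎

## 6. Examples.

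The following examples compare the bounds with the guarantees based on $p$ and $r$. No numerical experiments are reported.

*Example 6.1 (A few long rows).* Suppose that all but $d$ rows have at most $r_0$ entries. Put the short rows in $R_1$ and the others in $R_2$, with $p_1=r_0$ and $p_2=d$. Then
$$E(M)\ge\max_{m\geq1}\frac{\ln(m+1)}{r_0+d+2m}.$$
For the arrowhead (1.3), the choice $m=2$ gives order $3^{1/7}\approx1.17$ per function value for every $n$. The orders guaranteed in [12] tend to one for this pattern.

If $M$ is irreducible and the $d$ long rows are full, then $\nu_i(R_2)=d$ for $i\in R_2$, so $\kappa\ge d$. Taking $m=\lceil d/\ln d\rceil$, we get the sharp estimate
$$E(M)=(1+o(1))\frac{\ln d}{d}\qquad\text{as } d\to\infty,\ r_0/d\to0,$$
uniformly in $n$.

*Example 6.2 (Small treewidth).* Let $M$ be symmetric, with a rooted tree decomposition whose bags have at most $w+1$ vertices. Given $T$, choose $i\in T$ whose highest bag is as deep as possible. The other vertices of that bag meet every path from $i$ to $T\setminus\{i\}$. Hence $\rho\le w+1$, and
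$$E(M)\ge\frac{\varphi(w+1)}{20\log_2(2n)},$$
whatever the number and length of the long rows. With $m=1$, Algorithm 2.1 converges quadratically with $O((w+1)\log (2n))$ function values per cycle. A difference Jacobian can require $n$ values on the same pattern.

*Example 6.3 (The logarithm is nearly necessary).* Let $G$ be the complete $k$-ary tree of height $k\ge2$. Then $\rho=2$ and $\ln n\sim k\ln k$. By induction on $t\le k$, the set $T_t$ contains every vertex of height at least $t$, because such a vertex has $k$ children in $T_{t-1}$. Therefore $\kappa\ge k$, and
$$E(M)\le\varphi(k)=O\Big(\frac{(\ln\ln n)^2}{\ln n}\Big).$$
Thus the factor $\log_2(2n)$ in Theorem 1.2 cannot be reduced by more than a factor of order $(\ln\ln n)^2$.

*Example 6.4 (Symmetry is necessary in Theorem 1.2).* Take the Hessenberg pattern $S_i=\{1,\dots,\min(i+1,n)\}$. If $i=\min T$, every path from $S_i$ to $T$ contains $i$ or $i+1$. So the quantity (1.4) is at most two.

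On the other hand, induction shows that $T_t$ contains every $i\ge1+t(t-1)/2$, since such a row has $|S_i\cap T_{t-1}|\ge t$. Hence $\kappa\ge\lfloor\sqrt n\rfloor$ and $E(M)=O((\ln n)/\sqrt n)$.

## 7. Concluding Remarks.

The number of column groups and the length of the longest row measure the cost of estimating a sparse Jacobian. The asymptotic cost of solving the system can be smaller by an unbounded factor, because it is enough to make $I-F'(x^*)B^{-1}$ nearly nilpotent. Theorem 1.1 determines this cost for every pattern within a factor $2\kappa$, and identifies exactly the families of patterns on which the order can be kept away from one. For symmetric patterns, Theorem 1.2 determines it within a logarithmic factor.

We have not found the exact value of $E(M)$. In particular, we do not know whether the factor $\kappa^2$ in Theorem 1.1 is needed for some patterns, or whether a better algorithm reduces it to $\kappa$.

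The convergence results are local. The order guaranteed by Theorem 1.1 depends only on $\kappa$, but the radius of convergence and the error constants depend on $F$ and $n$. The linear algebra in steps (1) and (2) of Algorithm 2.1 has not been optimized, and a practical implementation would need to address it.
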